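\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib,booktabs,bm,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbf{T}}\newcommand{\C}{\mathbf{C}}\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}\newcommand{\U}{\mathbf{U}}\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}\newcommand{\Z}{\mathbf{Z}}\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\bm a}\newcommand{\bb}{\bm b}\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}
\newcommand{\cL}{\mathcal{L}}\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\OT}{OT}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\diag}{diag}

\title{\bf Sharp Stationarity Guarantees for Importance Sparsification of the Gromov-Wasserstein Problem}
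\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{Spar-GW} method of Li, Yu, Xu and Meng optimizes the Gromov-Wasserstein objective over $s$ randomly chosen entries of an $n\times n$ coupling. Its stationarity guarantee needs a spectral condition on the kernel matrices, which cannot hold for large $n$, and it needs the iterates to converge. We remove both assumptions and determine the optimal rate. For arbitrary bounded symmetric relation matrices, arbitrary marginals and any Lipschitz ground cost, a damped variant of the method reaches Frank-Wolfe gap $O(1/\log^*(s/n))$ in time nearly linear in $s$. For a general bounded ground cost on relations with few distinct values, the rate is $O(1/\sqrt{\log^*(s/n)})$. We prove matching lower bounds for every method that chooses its support without reading the relations. The first of them holds already for the $\ell_2$ loss between isometric metric spaces. In particular, $s/n\to\infty$ is the exact condition for consistency, and any fixed gap can be reached in time $O(n\log n)$.
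\end{abstract}

\section{Introduction}

The Gromov-Wasserstein (GW) distance compares two weighted spaces through their internal relations \citep{memoli}. Since no common coordinate system is needed, it has become a standard tool for matching shapes, graphs and point clouds \citep{peyre}. It is defined by a non-convex quadratic program over $n\times n$ couplings, so solvers for general inputs aim at an approximately stationary point.

Several kinds of guarantee are known. For dense couplings, \citet{sagrow} bound the Frank-Wolfe gap of a method with sampled gradients. \citet{rioux} and \citet{houry} analyze the entropic problem for Euclidean relations and for relations of negative type. More recently, \citet{marks} showed that averaging makes the entropic iteration converge for arbitrary costs, and \citet{liang} proved convergence of an inexact projected gradient method. For general relation matrices, a dense iteration handles all $n^2$ entries. Low-rank couplings are cheaper, but their stationarity is measured within the low-rank model \citep{scetbon}.

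The work closest to ours uses random sparsification. \citet{spargw} draw $s$ entries once and keep every iterate on them; see \citet{sparsink} for the linear problem. Their main theorem bounds the gap of the original GW problem under a spectral assumption on the kernels met along the run. \citet{hu} add damping and redraw the support at each step. They bound the average gap, assuming that the sparse subproblems are feasible and solved exactly. Table~\ref{tab} summarizes these results. To our knowledge, it was open whether a support with $o(n^2)$ entries, fixed in advance, can serve for all relation matrices.

\begin{table}[t]
\centering\footnotesize
\caption{Stationarity guarantees for GW solvers.}\label{tab}
\begin{tabular}{llll}
\toprule
Reference & Entries & Main extra assumptions & Guarantee\\
\midrule
\citet{sagrow} & $n^2$ & -- & expected gap\\
\citet{marks} & $n^2$ & -- & entropic residual\\
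\citet{hu} & $s$, redrawn & exact, feasible subproblems & average gap\\
\citet{spargw} & $s$, fixed & kernel spectra, convergent iterates & gap\\
This paper & $s$, fixed & Lipschitz ground cost & gap, optimal rate\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Major contribution.} We show that it can, and we find how large the support must be. For a Lipschitz ground cost, gap $\gamma$ is reached once $s/n$ exceeds a tower of twos of height $O(1/\gamma)$. The threshold does not depend on $n$, on the marginals or on the relation matrices. The algorithm runs finitely many Sinkhorn steps, returns an exactly feasible coupling, and takes time $O(\gamma^{-4}s\log s)$. By comparison, \textsc{Spar-GW} takes $O(n^2+s^2)$ for a constant number of iterations. For general ground costs the height is $O(1/\gamma^2)$, up to a term that measures the regularity of the cost. Both heights are optimal. Thus the slow worst-case rate is a property of fixed supports, and no better algorithm or analysis can remove it. When one space has low dimension, the same proof gives a polynomial rate.

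Section~\ref{sec:bg} reviews the problem and the existing guarantee. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:th} states the results. All proofs are in the Appendix.

\section{Background}\label{sec:bg}

Inequalities, exponentials and minima of arrays are entrywise, as are the product $\odot$ and the quotient $\oslash$. For a matrix $\mathbf A$, the norms $\|\mathbf A\|_1$ and $\|\mathbf A\|_\infty$ are also entrywise, and
\[
\|\mathbf A\|_\square=\max\{\bm x^\top\mathbf A\bm y:\bm x,\bm y\in[-1,1]^n\}.
\]
Sums over index sets are written $a(P)$, $\mathbf A(P,j)$ and $\mathbf A(\cS)$. Let $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$, and let $\log^*x$ be the least $j$ with $\tow(j)\ge x$.

\subsection{Computational GW distance}

Let $\ba,\bb$ be positive probability vectors on $[n]$, and let $\Pi(\ba,\bb)$ be the set of their couplings. Our upper bounds also hold for unequal sizes, with $n$ the larger one. Write $\OT(\M)=\min_{\V\in\Pi(\ba,\bb)}\langle\M,\V\rangle$. Given symmetric relation matrices $\C^X,\C^Y$ and a ground cost $\cL$, put
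\[
\cC(\T)_{ij}=\sum_{i',j'}\cL(C^X_{ii'},C^Y_{jj'})T_{i'j'},\qquad
\cE(\T,\T')=\langle\cC(\T),\T'\rangle,\qquad \cE(\T)=\cE(\T,\T).
\]
The bilinear form $\cE$ is symmetric. The GW problem is to minimize $\cE(\T)$ over $\Pi(\ba,\bb)$. As in \citet{spargw}, we measure stationarity by the Frank-Wolfe gap
\[
G(\T)=\cE(\T)-\OT(\cC(\T)).
\]
It vanishes exactly at the stationary points. The minimum in $G$ is unregularized and runs over all couplings, including those outside the sampled support.

\subsection{Problem statement}

For the \textsc{Spar-GW} iterates with entropic parameter $\eps$, Theorem~1 of \citet{spargw} has the form
\begin{align*}
G(\T^{(R-1)})\le{}&\frac{\cE(\T^{(R)})-\cE(\T^{(R-1)})}{2}
+O\Big(\eps c_1c_2\sqrt{n^{3-2\alpha}/s}\Big)\\
&+\eps\log n+O\big(n^2\|\T^{(R)}-\T^{(R-1)}\|_F^2\big).
\end{align*}
It requires $s\gtrsim n^{3-2\alpha}\log^4n$ for some $\alpha\in(1/2,1]$. Its condition (H.3) asks that each kernel $\exp(-\cC(\T^{(r)})/\eps)$ have spectral norm at least $n^\alpha/c_1$ and condition number at most $c_2$. Consistency is deduced by assuming further that consecutive iterates are very close.

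Condition (H.3) cannot hold with fixed constants as $n\to\infty$. The kernel has entries in $(0,1]$, so its Frobenius norm is at most $n$ and its least singular value is at most $\sqrt n$. Hence $c_1c_2\ge n^{\alpha-1/2}$. We therefore ask what gap can be guaranteed on a sampled support when nothing is assumed about the kernels or the iterates.

\section{Damped importance sparsification for GW distance}\label{sec:alg}

\subsection{Importance sparsification}

Draw $s$ pairs independently with probabilities $p_{ij}$. Let $\cS$ be the set of drawn pairs and $m_{ij}$ the number of times $(i,j)$ is drawn. Put
\[
d=s/n,\qquad W_{ij}=\frac{m_{ij}\,a_ib_j}{s\,p_{ij}}.
\]
Up to multiplicities and diagonal scaling, $\W\odot\exp(-\M/\eps)$ is the \textsc{Spar-GW} kernel for a cost matrix $\M$.

The set $\cS$ may carry no coupling at all, for example when it misses a row. We therefore work with the subcouplings and their missing mass,
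\[
\Pi_\le=\{\T\ge0:\T\one\le\ba,\ \T^\top\one\le\bb\},\qquad \mu(\T)=1-\|\T\|_1.
\]
To \emph{complete} $\T\in\Pi_\le$, we add the north-west corner plan between $\ba-\T\one$ and $\bb-\T^\top\one$. This takes $O(n)$ operations and adds fewer than $2n$ entries.

Subcouplings are produced by Algorithm~\ref{alg:cs}, which caps the Sinkhorn factors at one. Such updates are known from partial transport \citep{chizat}. Our analysis by monotonicity is in the spirit of the asymmetric Sinkhorn algorithm of \citet{schmitzer}.

\begin{algorithm}[ht]
\caption{Capped Sinkhorn scaling, $\textsc{CS}(\M,\eps)$}\label{alg:cs}
\begin{algorithmic}[1]
\State $\K=\W\odot\exp((2-\M)/\eps)$,\quad $\bv^{(0)}=\one$,\quad $H=\lceil\eps^{-2}\rceil$
\For{$h=1,\dots,H$} \Comment{$x/0=\infty$ for $x>0$}
\State $\bu^{(h)}=\min\{\one,\ba\oslash(\K\bv^{(h-1)})\}$,\quad $\bv^{(h)}=\min\{\one,\bb\oslash(\K^\top\bu^{(h)})\}$
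\State $\U^{(h)}=\diag(\bu^{(h)})\,\K\,\diag(\bv^{(h)})$
\EndFor
\State \textbf{Output:} $H^{-1}\sum_h\U^{(h)}$
\end{algorithmic}
\end{algorithm}

\subsection{Proposed algorithm}

Fix a target gap $\gamma\in(0,1]$ and put $\delta=\gamma/200$. Fix also an integer $q\ge2$, which measures the regularity of $\cL$ and is specified in Section~\ref{sec:th}. Let $\eps(N)=\delta/(12+\log(N/\delta))$. Starting from $N_0=1$, define
\begin{equation}\label{eq:schedule}
\eps_r=\eps(N_r^2),\qquad \kappa_r=e^{2/\eps_r},\qquad
N_r'=2q^{\lceil(q\kappa_r/\delta)^2\rceil}+1,\qquad N_{r+1}=N_r^2N_r'.
\end{equation}
Algorithm~\ref{alg:main} takes damped steps with parameter $\eps_r$ while they make progress. It then tries $\eps_{r+1}$, and stops if that does not help either. The damping is that of the non-convex Frank-Wolfe method \citep{lacoste}, also used by \citet{hu} and \citet{marks}. The estimate in Step~4 is that of \citet{sagrow}, restricted to $\cS$.

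\begin{algorithm}[ht]
\caption{Damped \textsc{Spar-GW}}\label{alg:main}
\begin{algorithmic}[1]
\State Draw $\cS$ and form $\W$; set $r=0$, $\T=\textsc{CS}(\mathbf 0,\eps_0)$, $s'=\lceil2\delta^{-2}\log s\rceil$
\Loop
\State Draw $s'$ independent pairs $(i_l,j_l)$ from $\T/\|\T\|_1$
\State $\widehat M_{ij}=(\|\T\|_1/s')\sum_l\cL(C^X_{ii_l},C^Y_{jj_l})$ for $(i,j)\in\cS$
\State $\U\gets\textsc{CS}(\widehat\M,\eps_r)$
\If{$\langle\widehat\M,\T-\U\rangle\le\gamma/4$}
\State $\U\gets\textsc{CS}(\widehat\M,\eps_{r+1})$
\If{$\langle\widehat\M,\T-\U\rangle\le3\gamma/4$} \Return the completion $\widehat\T$ of $\T$
\EndIf
\State $r\gets r+1$
\EndIf
\State $\T\gets\T+(\gamma/10)(\U-\T)$
\EndLoop
\end{algorithmic}
\end{algorithm}

\textbf{Computational cost.} We count arithmetic operations, elementary function evaluations, random draws and evaluations of $\cL(C^X_{ii'},C^Y_{jj'})$. One round costs $O(s(s'+\eps_{r+1}^{-2}))$. No dense matrix is formed.

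\section{Theoretical results}\label{sec:th}

We use the following conditions.
\begin{itemize}
\item[(A.1)] $\C^X,\C^Y$ are symmetric with entries in $[0,1]$, and $\cL$ maps $[0,1]^2$ to $[0,1]$.
\item[(A.2)] $p_{ij}\ge\rho\,a_ib_j$ for some $\rho\in(0,1]$.
\item[(A.3)] $|\cL(x,y)-\cL(x',y)|\le\Lambda|x-x'|$ for all $x,x',y$, where $\Lambda\ge1$.
\item[(A.4)] The values of $\C^X$ can be colored with $q$ colors so that $\sup_y|\cL(x,y)-\cL(x',y)|\le\delta$ whenever $x,x'$ have the same color.
\end{itemize}
Condition (A.1) is a normalized form of the symmetry and boundedness assumptions of \citet{spargw}. For uniform marginals, (A.2) is their condition (H.4). For any marginals it holds with $\rho=1/2$ after averaging their probabilities $p_{ij}\propto\sqrt{a_ib_j}$ with $a_ib_j$. Condition (A.3) covers the $\ell_1$ and $\ell_2$ losses. It implies (A.4) with $q=\lceil\Lambda/\delta\rceil$, which is the value we then use. Condition (A.4) holds for every continuous $\cL$, with $q$ depending only on $\cL$ and $\gamma$. It also holds for every $\cL$ if $\C^X$ takes at most $q$ values, so $q=2$ suffices for graphs.

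\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $\gamma\in(0,1]$. Assume (A.1), (A.2), and either
\begin{itemize}
\item[(a)] condition (A.3) and $\log^*(\rho^2d)\ge C\Lambda/\gamma$, or
\item[(b)] condition (A.4) and $\log^*(\rho^2d)\ge C/\gamma^2+\log^*q$.
\end{itemize}
Then, with probability at least $1-1/n$, Algorithm~\ref{alg:main} stops after $O(\gamma^{-4}s\log s)$ operations and returns $\widehat\T\in\Pi(\ba,\bb)$ with at most $s+2n$ non-zero entries and
\[
G(\widehat\T)\le\gamma,\qquad \widehat\T(\cS)\ge1-\gamma/50.
\]
\end{theorem}

The bound involves no spectral quantity, no difference of iterates and no $\log n$ bias. A sparse random support cannot solve a general transport problem, because the cost may hide a cheap permutation. The reason for the theorem is that GW costs are special. If $\T\le\kappa\W$, the rows of $\cC(\T)$ fall into a number of clusters that does not depend on $n$. A near-optimal response to such a cost has low rank, and low-rank plans survive sparsification. The response may need a much larger $\kappa$, and repeating this increase produces the tower.

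The next theorem shows that the tower is necessary, with the same heights. It concerns all couplings, however they are computed.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,d_0>0$ such that the following holds whenever $d_0\le d\le n/\log^2n$. In each case below there is a distance matrix $\C^X$ on $n$ points, with non-zero distances in $[1/2,1]$, that has this property. Let $\ba,\bb$ be uniform and let $C^Y_{jj'}=C^X_{\pi(j)\pi(j')}$ for a uniformly random permutation $\pi$. Let $\cS$ be any random set of at most $dn$ pairs that is independent of $\pi$. Then, with probability at least $1-10/\log d$, every $\T\in\Pi(\ba,\bb)$ with $\T(\cS)\ge1/2$ satisfies
\begin{itemize}
\item[(a)] $G(\T)\ge c/\log^*d$, where $\cL(x,y)=(x-y)^2$;
\item[(b)] $G(\T)\ge c/\sqrt{\log^*d}$, where $\C^X$ takes at most $2^{(\log^*d)^2}$ values and $\cL$ is a symmetric $[0,1]$-valued cost, depending only on $d$, with $\cL(x,x)=0$.
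\end{itemize}
\end{theorem}

In case (b) we have $\log^*q=o(\log^*d)$. So, for fixed $\rho$, each part of Theorem~\ref{thm:lower} matches the same part of Theorem~\ref{thm:upper} up to a constant factor in the gap. For the $\ell_2$ loss and $s=n^{1+\beta}$ with fixed $\beta\in(0,1)$, the regime recommended by \citet{spargw}, the best possible worst-case gap is $\Theta(1/\log^*n)$. Some regularity of $\cL$ is also necessary: with boundedness alone, the gap can stay above an absolute constant (see the end of Appendix~\ref{app:lower}).

\begin{corollary}\label{cor:cons}
Fix a continuous $\cL$ and $\rho>0$, and assume (A.1)--(A.2). If $s/n\to\infty$, there are targets $\gamma_n\to0$ for which $G(\widehat\T)\to0$ in probability, uniformly over relation matrices and marginals. If $s/n\not\to\infty$ and $\cL$ is the $\ell_2$ loss, no method that keeps half its mass on a support of $s$ pairs chosen independently of the relations has this property.
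\end{corollary}

For low-dimensional data the required support is much smaller.

\begin{corollary}\label{cor:dim}
Assume (A.1)--(A.3). Suppose that $\C^X$ is the distance matrix of a metric space covered by $N$ of its balls of radius $\delta/\Lambda$. If $\rho^2d\ge9N^6/\delta^4$, then Algorithm~\ref{alg:main} with the constant schedule $\eps_r=\eps(N)$ satisfies the conclusion of Theorem~\ref{thm:upper}, with $O(\gamma^{-4}s\log^2s)$ operations. For points in $\mathbb R^D$ and fixed $D,\Lambda,\rho$, this gives $G(\widehat\T)=O(d^{-1/(6D+4)})$.
\end{corollary}

\section{Conclusion}

A support sampled once is enough for approximate GW stationarity on all inputs exactly when $s/n\to\infty$. The oversampling needed for gap $\gamma$ is a tower of height $\Theta(1/\gamma)$ for Lipschitz costs, and of height $\Theta(1/\gamma^2)$ for general costs on relations with few values. Like the theorem they improve, these results concern stationarity and not the global minimum. Our upper bounds are for the damped algorithm, and we do not claim that the undamped iteration converges. The lower bounds cover both, but not supports that adapt to the relation matrices.

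\appendix

\section{Technical details for the upper bounds}

Put $\eta=\|\W-\ba\bb^\top\|_\square$. For sign vectors $\bm x,\bm y$, the quantity $\bm x^\top\W\bm y$ is an average of $s$ independent variables in $[-1/\rho,1/\rho]$, with mean $\bm x^\top\ba\bb^\top\bm y$. Hoeffding's inequality and a union bound give
\begin{equation}\label{eq:eta}
\PP\big(\eta>3/(\rho\sqrt d)\big)\le4^ne^{-9n/2}\le e^{-3n}.
\end{equation}
This is the only property of the sample that we use. The four lemmas below are deterministic.

Say that $\M\in[0,1]^{n\times n}$ \emph{has $N$ row types} if $\|\M-\overline\M\|_\infty\le6\delta$ for some $\overline\M\in[0,1]^{n\times n}$ with at most $N$ distinct rows. Let $\OT_N(\M)$ be the least cost of a coupling that is a mixture of at most $N$ product distributions. These are the factored couplings of \citet{forrow}. If $\M$ has $N$ row types, then
\begin{equation}\label{eq:rank}
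\OT_N(\M)\le\OT(\M)+12\delta.
\end{equation}
Indeed, take an optimal $\V$. On each class $P$ of equal rows of $\overline\M$, replace $V_{ij}$ by $a_i\V(P,j)/a(P)$. The result is a coupling and a mixture of at most $N$ products, and it has the same cost under $\overline\M$.

The first lemma uses Maurey's sampling argument. It is a sparse relative of the covering form of the weak regularity lemma \citep{lovasz}.

\begin{lemma}\label{lem:types}
Assume (A.1) and (A.4). Let $\kappa\ge1$, $t=\lceil(q\kappa/\delta)^2\rceil$ and $N=2q^t+1$, and suppose that $\eta\le\delta/(\kappa q^N)$. If $\T\in\Pi_\le$ and $\T\le\kappa\W$, then $\cC(\T)$ has $N$ row types.
\end{lemma}

\begin{proof}
We show that among any $N$ rows $i_1,\dots,i_N$ of $\cC(\T)$, two are within $6\delta$ in the maximum norm. A maximal set of rows at pairwise distance above $6\delta$ then supplies the rows of $\overline\M$.

Partition $[n]$ into at most $q^N$ cells $P$ so that, for every $h\in[N]$, the color of $C^X_{i_hi'}$ is a constant $\chi_h(P)$ for $i'\in P$. Put $F(P,j')=\min\{\T(P,j'),\kappa a(P)b_{j'}\}$. Each cell satisfies $\sum_{j'}|\W(P,j')-a(P)b_{j'}|\le\eta$, so
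\[
\sum_{P,j'}\big(\T(P,j')-F(P,j')\big)\le\kappa q^N\eta\le\delta.
\]
Let $\sigma_h(c,j')=\sum_{P:\chi_h(P)=c}F(P,j')$, and let $x_c$ be a value of color $c$. Then, for all $h$ and $j$,
\begin{equation}\label{eq:sig}
\Big|\cC(\T)_{i_hj}-\sum_{c,j'}\cL(x_c,C^Y_{jj'})\,\sigma_h(c,j')\Big|\le2\delta.
\end{equation}

Draw cells $P_1,\dots,P_t$ independently with probabilities $a(P)$, and set
\[
\widehat\sigma_h(c,j')=\frac1t\sum_{l=1}^t1\{\chi_h(P_l)=c\}\frac{F(P_l,j')}{a(P_l)}.
\]
This estimate is unbiased and its summands lie in $[0,\kappa b_{j'}]$. Hence
$\EE\|\widehat\sigma_h-\sigma_h\|_1\le q\kappa/(2\sqrt t)\le\delta/2$.
By Markov's inequality, there is an outcome in which at least $N/2>q^t$ indices $h$ have $\|\widehat\sigma_h-\sigma_h\|_1\le\delta$. Two of these indices, $h$ and $h'$, have the same colors on $P_1,\dots,P_t$. Thus $\widehat\sigma_h=\widehat\sigma_{h'}$ and $\|\sigma_h-\sigma_{h'}\|_1\le2\delta$. By \eqref{eq:sig}, rows $i_h$ and $i_{h'}$ are within $6\delta$.
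\end{proof}

For a subcoupling $\U$, define the penalized cost
\[
J_{\M}(\U)=\langle\M,\U\rangle+2\mu(\U)=2-\langle2-\M,\U\rangle.
\]

\begin{lemma}\label{lem:cs}
Let $\eta\le1$ and $0<\eps\le1$, and let $\M$ take values in $[0,1]$ on $\cS$. Then $\U=\textup{\textsc{CS}}(\M,\eps)$ satisfies
\[
\U\in\Pi_\le,\qquad \U\le e^{2/\eps}\W,\qquad \mu(\U)\le24\eps+\sqrt\eta.
\]
Moreover, $J_{\M}(\U)\le J_{\M}(\Z)+\eps(12+\log\kappa)$ whenever $\kappa\ge1$, $\Z\in\Pi_\le$ and $\Z\le\kappa\W$.
\end{lemma}

\begin{proof}
Note that $\|\W\|_1\le1+\eta\le2$. Both updates reverse order, and $\bv^{(1)}\le\bv^{(0)}$. So $\bu^{(h)}$ is non-decreasing in $h$ and $\bv^{(h)}$ is non-increasing. Column $j$ of $\U^{(h)}$ sums to at most $b_j$, with equality if $v_j^{(h)}<1$. The row sums are at most $\bu^{(h)}\odot\K\bv^{(h-1)}\le\ba$. Also $\U^{(h)}\le\K\le e^{2/\eps}\W$. Averaging gives the first two claims.

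Define, dropping the index $h$ when it is fixed,
\[
f_i=-\eps\log u_i,\quad g_j=-\eps\log v_j,\quad
\omega_i=1-(\U^{(h)}\one)_i/a_i,\quad \Delta_h=\sum_ia_i\omega_if_i.
\]
Here $f_i,g_j\ge0$ and $\omega_i\in[0,1]$. Since $u_i\ge\min\{1,a_i/(\K\one)_i\}$, we have $f_i\le2+\eps(\W\one)_i/a_i$. Therefore $\langle\ba,\bm f\rangle\le4$ and $\Delta_h\le2\eps+\sum_ia_i\omega_i\min\{f_i,2\}$. The next update is $u_i^{(h+1)}=\min\{1,u_i^{(h)}/(1-\omega_i)\}$, so
\[
f_i^{(h)}-f_i^{(h+1)}\ge\min\{f_i,\eps\omega_i\}\ge\tfrac\eps2\,\omega_i\min\{f_i,2\}.
\]
Multiplying by $a_i$ and summing over $i$ and $h$ gives
\begin{equation}\label{eq:slack}
\frac1H\sum_{h=1}^H\Delta_h\le2\eps+\frac8{\eps H}\le10\eps.
\end{equation}

To bound the missing mass, let $I=\{i:f_i\le1/2\}$ and $I'=\{j:g_j=0\}$. Then $\mu(\U^{(h)})\le a(I)+2\Delta_h$ and $\mu(\U^{(h)})\le b(I')$. On $I\times I'$ we have $\U^{(h)}\ge e^{1/(2\eps)}\W$. Since $\|\U^{(h)}\|_1\le1$, it follows that $a(I)b(I')\le e^{-1/(2\eps)}+\eta$. Hence
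\[
\mu(\U^{(h)})\le e^{-1/(4\eps)}+\sqrt\eta+2\Delta_h\le4\eps+\sqrt\eta+2\Delta_h.
\]
With \eqref{eq:slack}, this gives the third claim.

Finally, on $\cS$ we have $2-M_{ij}=f_i+g_j+\eps\log(U^{(h)}_{ij}/W_{ij})$. The inequalities $z\log(u/z)\le u$ and $u\log(u/w)\ge u-w$ give
\begin{align*}
\langle2-\M,\Z\rangle&\le\langle\ba,\bm f\rangle+\langle\bb,\bm g\rangle+\eps\|\U^{(h)}\|_1+\eps\log\kappa,\\
\langle2-\M,\U^{(h)}\rangle&\ge\langle\ba,\bm f\rangle-\Delta_h+\langle\bb,\bm g\rangle+\eps\|\U^{(h)}\|_1-2\eps.
\end{align*}
Subtract, average over $h$, and apply \eqref{eq:slack}.
\end{proof}

\begin{lemma}\label{lem:transfer}
Suppose that $\M$ has $N'$ row types and that $\eta\le\delta^2/(N^2N')$. Suppose that, on $\cS$, the matrix $\widehat\M$ takes values in $[0,1]$ and is within $\delta$ of $\M$. Then $\U=\textup{\textsc{CS}}(\widehat\M,\eps(N))$ satisfies
\[
\OT(\M)-3\delta\le\langle\M,\U\rangle\le\OT_N(\M)+23\delta.
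\]
\end{lemma}

\begin{proof}
Since $\eps(N)\le\delta/12$ and $\eta\le\delta^2$, Lemma~\ref{lem:cs} gives $\mu(\U)\le3\delta$. Completing $\U$ proves the lower bound.

Let $\V=\sum_{z\le N}\lambda_z\ba^z(\bb^z)^\top$ attain $\OT_N(\M)$. Put $x_i^z=\lambda_za_i^z/a_i$ and $y_j^z=\lambda_zb_j^z/b_j$, so that $\sum_zx_i^z=\sum_zy_j^z=1$. Define
\[
\mathbf D=\sum_{z:\lambda_z\ge\delta/N}\lambda_z^{-1}\bm x^z(\bm y^z)^\top,\qquad
\V_0=\mathbf D\odot\ba\bb^\top,\qquad \Z_0=\mathbf D\odot\W.
\]
Then $\mathbf D\le N/\delta$, $\V_0\le\V$ and $\|\V-\V_0\|_1\le\delta$. Also
\[
\|\Z_0-\V_0\|_\square\le N^2\eta/\delta\le\delta/N'.
\]
In particular, the row sums of $\Z_0$ exceed $\ba$ by at most $\delta$ in total, and likewise for the columns. As in \citet{altschuler}, scale down the overfull rows and then the overfull columns. This gives $\Z\in\Pi_\le$ with $\Z\le(N/\delta)\W$ and $\|\Z_0-\Z\|_1\le2\delta$.

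The matrix $2-\overline\M$ is a sum of at most $N'$ matrices $\one_P\bm y^\top$ with $\|\bm y\|_\infty\le2$. So $|\langle2-\overline\M,\V_0-\Z_0\rangle|\le2\delta$. Passing from $\V$ to $\V_0$, $\Z_0$ and $\Z$ yields $J_{\overline\M}(\Z)\le J_{\overline\M}(\V)+8\delta$. Thus $J_{\M}(\Z)\le\OT_N(\M)+20\delta$. By Lemma~\ref{lem:cs} and the definition of $\eps(N)$,
\[
\langle\M,\U\rangle\le J_{\widehat\M}(\U)+\delta\le J_{\widehat\M}(\Z)+2\delta\le J_{\M}(\Z)+3\delta.\qedhere
\]
\end{proof}

The next lemma lowers the height from $1/\gamma^2$ to $1/\gamma$. It is an energy increment argument of the kind used for strong regularity lemmas \citep{alon}.

\begin{lemma}\label{lem:energy}
Under (A.1) and (A.3), there is a non-increasing function $e:\mathbb N\to[0,2]$ such that, for all $\T\in\Pi_\le$ and all $N,N'$,
\[
\OT_{N^2}(\cC(\T))-\OT_{N'}(\cC(\T))\le\frac\Lambda2\big(e(N)-e(N^2N')\big).
\]
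\end{lemma}

\begin{proof}
For $t\in[0,1]$, let
\[
\phi_i(i',t)=1\{t\le C^X_{ii'}\},\qquad \psi_j(j',t)=\Lambda^{-1}\partial_t\cL(t,C^Y_{jj'}).
\]
These lie in the unit balls of $L^2(\ba\otimes dt)$ and $L^2(\bb\otimes dt)$. Let $e_X(N)$ be the $N$-means error
\[
e_X(N)=\min_{c_1,\dots,c_N}\sum_ia_i\min_h\|\phi_i-c_h\|^2.
\]
Define $e_Y(N)$ in the same way from $\psi_j$ and $\bb$, and put $e=e_X+e_Y$. This function does not depend on $\T$.

Let $B(\phi,\psi)=\sum_{i',j'}T_{i'j'}\int_0^1\phi(i',t)\psi(j',t)\,dt$. Since $\T\in\Pi_\le$, the Cauchy-Schwarz inequality gives $|B(\phi,\psi)|\le\|\phi\|\|\psi\|$. By the fundamental theorem of calculus, $\cC(\T)_{ij}-\Lambda B(\phi_i,\psi_j)$ depends only on $j$.

Let $\V$ attain $\OT_{N'}(\cC(\T))$. Draw $(i,j)\sim\V$, and let $z'$ be its mixture component. Let $z\in[N]^2$ record the optimal centers nearest to $\phi_i$ and to $\psi_j$, with ties broken by index. Each value of $z$ restricts $(i,j)$ to a rectangle, so $i$ and $j$ are independent given $(z,z')$. The matrix
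\[
\V'=\sum_z\PP(z)\,\mathrm{Law}(i\mid z)\otimes\mathrm{Law}(j\mid z)
\]
is a coupling and a mixture of at most $N^2$ products. Put $\Phi=\EE[\phi_i\mid z]$ and $\Phi'=\EE[\phi_i\mid z,z']$, and define $\Psi,\Psi'$ from $\psi_j$ in the same way. Then
\[
\langle\cC(\T),\V-\V'\rangle=\Lambda\,\EE[B(\Phi',\Psi')-B(\Phi,\Psi)]=\Lambda\,\EE B(\Phi'-\Phi,\Psi'-\Psi).
\]
The absolute value of this is at most $\frac\Lambda2(\EE\|\Phi'-\Phi\|^2+\EE\|\Psi'-\Psi\|^2)$. The nearest center is a function of $z$, and $\Phi'$ takes at most $N^2N'$ values. Therefore
\[
\EE\|\Phi'-\Phi\|^2=\EE\|\phi_i-\Phi\|^2-\EE\|\phi_i-\Phi'\|^2\le e_X(N)-e_X(N^2N').
\]
The same bound holds for $\Psi$ with $e_Y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Parameters.} Let $k=\lceil4\Lambda/\gamma\rceil$ in case (a) and $k=\lceil50/\gamma^2\rceil$ in case (b). If $x=\max\{N_r,q,1/\delta\}$, then $x\ge200$, and \eqref{eq:schedule} gives $\kappa_r\le2^{x^2}$ and $N_{r+1}\le2^{2^{2^x}}$. Hence
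\[
\log^*(9q^{14N_{k+1}})\le3k+\log^*\max\{q,1/\delta\}+O(1).
\]
For large enough $C$, either hypothesis therefore implies $\rho^2d\ge9q^{14N_{k+1}}$. By \eqref{eq:eta}, we have $\eta\le q^{-7N_{k+1}}$ except with probability $e^{-3n}$. For $r\le k$, each of $\kappa_r$, $1/\delta$, $N_r'$ and $N_{r+1}$ is at most $N_{k+1}$. So
\begin{equation}\label{eq:small}
\eta\le\frac{\delta}{\kappa_rq^{N_r'}}\qquad\text{and}\qquad
\eta\le\frac{\delta^2}{N_{r+1}^4N_r'}\qquad(0\le r\le k).
\end{equation}

Let $R=\lfloor50/\gamma^2\rfloor+1$, which is at most $s$. In each round write $\M=\cC(\T)$. Given the past, Hoeffding's inequality shows that $|\widehat M_{ij}-M_{ij}|>\delta$ with probability at most $2s^{-4}$. Except with probability $2s^{-2}$, all estimates in the first $R$ rounds are thus within $\delta$. The total failure probability is at most $e^{-3n}+2s^{-2}\le1/n$. Assume from now on that neither failure occurs. Replacing $\widehat\M$ by $\M$ then changes each tested quantity by at most $2\delta$. The two thresholds are $50\delta$ and $150\delta$.

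\emph{Invariant.} By Lemma~\ref{lem:cs} and convexity, each round starts with
\[
\T\in\Pi_\le,\qquad \T\le\kappa_r\W,\qquad \mu(\T)\le3\delta.
\]
While $r\le k$, Lemma~\ref{lem:types} and \eqref{eq:small} show that $\M$ has $N_r'$ row types. Lemma~\ref{lem:transfer} then applies to both calls of \textsc{CS}, with $N=N_r^2$ and $N=N_{r+1}^2$.

\emph{Number of steps.} Every step has $\langle\M,\T-\U\rangle\ge48\delta\ge\gamma/5$. Also $\cE(\U-\T)\le\cE(\U)+\cE(\T)\le2$. Hence
\[
\cE\big(\T+\tfrac\gamma{10}(\U-\T)\big)\le\cE(\T)-\frac{\gamma^2}{25}+\frac{\gamma^2}{50}=\cE(\T)-\frac{\gamma^2}{50}.
\]
Since $0\le\cE\le1$ on $\Pi_\le$, the algorithm stops within $R$ rounds. In case (b) this proves that $r\le k$ throughout.

\emph{Number of levels in case (a).} Suppose that the level rises from $r\le k$ to $r+1$. The first test and Lemma~\ref{lem:transfer} give
\[
\cE(\T)\le\OT_{N_r^2}(\M)+75\delta.
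\]
The failure of the second test, Lemma~\ref{lem:transfer} and \eqref{eq:rank} give
\[
\cE(\T)\ge\OT(\M)+145\delta\ge\OT_{N_r'}(\M)+133\delta.
\]
Thus $\OT_{N_r^2}(\M)-\OT_{N_r'}(\M)\ge58\delta>\gamma/4$. Lemma~\ref{lem:energy} yields $e(N_r)-e(N_{r+1})>\gamma/(2\Lambda)$. These differences sum to at most $2$, so the level stays below $4\Lambda/\gamma\le k$.

\emph{The output.} In the last round, the second test, Lemma~\ref{lem:transfer} and \eqref{eq:rank} give
\[
\cE(\T)\le\OT_{N_{r+1}^2}(\M)+175\delta\le\OT(\M)+187\delta,
\]
because $N_{r+1}^2\ge N_r'$. Completion raises $\cE$ by at most $1-(1-\mu(\T))^2\le6\delta$, and $\cC(\widehat\T)\ge\M$. So $G(\widehat\T)\le193\delta\le\gamma$. Moreover $\widehat\T(\cS)\ge1-3\delta\ge1-\gamma/50$.

Finally, $\eps_{k+1}^{-2}=O(\delta^{-2}\log^2N_{k+1})=O(\delta^{-2}\log s)$, since $N_{k+1}\le\log d$. Each of the $O(\gamma^{-2})$ rounds therefore costs $O(\gamma^{-2}s\log s)$. \qed

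\subsection{Proofs of Corollaries~\ref{cor:cons} and~\ref{cor:dim}}

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
By uniform continuity, (A.4) holds with $q$ depending only on $\cL$ and $\gamma$. If $d\to\infty$, then Theorem~\ref{thm:upper}(b) applies to each fixed $\gamma$ for all large $n$. It therefore applies along some sequence $\gamma_n\to0$. If $s/n$ is bounded along a subsequence, apply Theorem~\ref{thm:lower}(a) with a constant $d$ that exceeds this bound, $d_0$ and $e^{20}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
By the triangle inequality and (A.3), $\cC(\T)$ has $N$ row types for every $\T\in\Pi_\le$. By \eqref{eq:eta}, $\eta\le\delta^2/N^3$ except with probability $e^{-3n}$. So Lemma~\ref{lem:transfer} applies with $N'=N$. The arguments above for the estimates, the number of steps and the output now go through with $N$ in place of $N_{r+1}^2$ and $N_r'$. The cost follows from $\eps(N)^{-2}=O(\delta^{-2}\log^2s)$. A set of diameter at most one in $\mathbb R^D$ admits $N\le(3\Lambda/\delta)^D$, which gives the last claim.
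\end{proof}

\section{Technical details for the lower bounds}\label{app:lower}

We use nested partitions of rapidly growing size, joined by random patterns. This scheme comes from lower bounds for regularity lemmas \citep{gowers,conlon}. Here it is arranged so that matching one partition creates a descent direction that matches the next.

Throughout, $d$ is large, and $o(\cdot)$ refers to $d\to\infty$, uniformly in $n$. Let $N$ be the power of two in $[d\log d,2d\log d)$, and let $k=2\log^*N+1\le3\log^*d$. Let $g$ be the largest power of two with $g^3\le k$. Define
\[
n_1=2g2^g,\qquad n_{\ell+1}=\min\{N,2^{\lfloor\sqrt{n_\ell}\rfloor}\}.
\]
For large $x$, the map $x\mapsto2^{\lfloor\sqrt x\rfloor}$ is at least $x$ and its second iterate is at least $2^x$. So $k<n_1\le\dots\le n_k=N$, and each $n_\ell$ is a power of two. Moreover
\begin{equation}\label{eq:errors}
kn_1^{-1/4}=o(1/k),\qquad N/n\le2/\log d=o(1/k).
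\end{equation}

Take nested partitions of $[N]$ into $n_1,\dots,n_k$ equal blocks. Let $x_\ell\in[n_\ell]$ be the block of $x$ at level $\ell$. The \emph{depth} of a pair $(x,y)$ is $\tau=\#\{\ell:x_\ell=y_\ell\}$, so $\tau=k$ exactly when $x=y$. Below, $\V$ and $\V'$ are couplings of the uniform law on $[N]$ with itself, and $\V_{\rm id}$ is the diagonal coupling. The pairs $(x,y)\sim\V$ and $(x',y')\sim\V'$ are independent, with depths $\tau$ and $\tau'$.

Take independent, identically distributed labels $\xi_\ell(u,v)$ from a finite set, for $1\le\ell<k$, $u\in[n_\ell]$ and $v\in[n_{\ell+1}]$. Attach to $(x,x')$ the word
\[
w(x,x')=\big(\xi_\ell(x_\ell,x'_{\ell+1}),\ \xi_\ell(x'_\ell,x_{\ell+1})\big)_{1\le\ell<k}.
\]
Call a quadruple \emph{separated} if $\{x_1,y_1\}\cap\{x_1',y_1'\}=\emptyset$. This fails with probability at most $4/n_1$. For a separated quadruple, consider the four label variables of level $\ell$ in $w(x,x')$ and $w(y,y')$. The only coincidences among them are the following:
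\begin{equation}\label{eq:coin}
\begin{aligned}
&\text{the two first letters are the same variable iff }\tau\ge\ell\text{ and }\tau'\ge\ell+1;\\
&\text{the two second letters are the same variable iff }\tau'\ge\ell\text{ and }\tau\ge\ell+1.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:sim}
Let $F\in[0,1]$ be a fixed function of $x_1,y_1,x_1',y_1',w(x,x'),w(y,y')$, and let $\overline F$ be its expectation over the labels. There is a choice of labels such that
\[
\big|\EE_{\V\otimes\V'}(F-\overline F)\big|\le6kn_1^{-1/4}\qquad\text{for all }\V,\V'.
\]
\end{lemma}

\begin{proof}
At a cost of $4/n_1$, set $F=0$ on quadruples that are not separated. Let $F_\ell$ be the expectation of $F$ over the labels of levels above $\ell$. Thus $F_0=\overline F$ and $F_{k-1}=F$. We choose the labels one level at a time. Suppose that those below level $\ell$ are fixed.

By \eqref{eq:coin}, $F_\ell$ and $F_{\ell-1}$ depend on the quadruple only through $(x_{\ell+1},y_{\ell+1},\tau)$ and $(x'_{\ell+1},y'_{\ell+1},\tau')$. The law of each triple is a mixture of laws of $(u,\sigma(u),\theta(u))$. Here $u$ is uniform on $[n_{\ell+1}]$, $\sigma$ is a permutation, and $\theta$ is a function such that every resulting triple is attainable. To see this, apply Birkhoff's theorem to the first two coordinates, and then draw each $\theta(u)$ from the conditional law of the depth. By bilinearity it suffices to treat pairs of these special laws. Their number is at most
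\[
((k+1)n_{\ell+1})^{2n_{\ell+1}}\le\exp(3n_{\ell+1}\sqrt{n_\ell}).
\]

Fix one such pair. Each of the four index pairs of level $\ell$ is uniform on $[n_\ell]\times[n_{\ell+1}]$. So changing one of the $n_\ell n_{\ell+1}$ labels changes the average of $F_\ell$ by at most $4/(n_\ell n_{\ell+1})$. By the inequality of \citet{mcdiarmid}, a function of $m$ independent variables, each of which can change it by at most $c$, deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(mc^2)}$. Hence the average of $F_\ell-F_{\ell-1}$ exceeds $6n_\ell^{-1/4}$ in absolute value with probability at most $2\exp(-4.5\,n_{\ell+1}\sqrt{n_\ell})$. The union bound is below one, so some choice of $\xi_\ell$ works for all pairs. The total error is at most $6(k-1)n_1^{-1/4}+4/n_1$.
\end{proof}

For a symmetric $D:[N]^2\to[1/2,1]$, write $\cE_D(\V,\V')=\EE\,\cL(D(x,x'),D(y,y'))$.

\begin{lemma}\label{lem:l2}
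For the $\ell_2$ loss there are a symmetric $D$ and an absolute constant $c'>0$ such that $\cE_D(\V,\V)-\cE_D(\V,\V_{\rm id})\ge c'/k$ whenever $\PP(\tau<k)\ge1/4$.
\end{lemma}

\begin{proof}
We first build a function that rewards matching the first partition. Identify $[n_1]$ with the pairs $(t,z)$, where $t\in\{\pm1,\dots,\pm g\}$ and $z$ is an odd function from this set to $\{\pm1\}$. With $\lambda=1/(32g)$, define
\[
A\big((t,z),(t',z')\big)=\frac{t+t'}{4g}+\lambda\big(z(t')+z'(t)\big).
\]
Then $A$ is symmetric, has mean zero, and satisfies $|A|\le1$. Put $\Sigma(\V,\V')=\EE[A(x_1,x_1')A(y_1,y_1')]$. Write $x_1=(t,z)$ and $y_1=(\tilde t,\tilde z)$, and similarly with primes. The function $z(t')+z'(t)$ has mean zero in either argument when the other is fixed. The mixed terms therefore vanish, and
\[
\Sigma(\V,\V')=\frac{\EE\,t\tilde t+\EE\,t'\tilde t'}{16g^2}
+\lambda^2\,\EE\big[(z(t')+z'(t))(\tilde z(\tilde t')+\tilde z'(\tilde t))\big].
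\]
Let $\alpha=\PP(t\ne\tilde t)$ and $\omega=\PP(z(t')\ne\tilde z(t'))$, so $\omega\ge\PP(z\ne\tilde z)/g$. Let $\alpha',\omega'$ be the same quantities for $\V'$. Replacing $\tilde t,\tilde t'$ by $t,t'$ changes the last expectation by at most $4\alpha+4\alpha'$. After the replacement it equals $(1-2\omega)+(1-2\omega')$. Indeed, $z$ is independent of $(t,t',\tilde z')$ and $z'$ is independent of $(t,t',\tilde z)$, so the other two terms vanish. Comparing $\V'=\V_{\rm id}$ with $\V'=\V$, and using $\EE(t-\tilde t)^2\ge\alpha$, we get
\begin{equation}\label{eq:seed}
\Sigma(\V,\V_{\rm id})-\Sigma(\V,\V)\ge\frac{\alpha}{32g^2}+\lambda^2(2\omega-12\alpha)
\ge2\lambda^2(\alpha+\omega)\ge\frac{\PP(\tau=0)}{512k}.
\end{equation}

Now let the labels be signs with mean $\sqrt{1-1/k}$. Let $\Xi(x,x')$ be the product of the letters of $w(x,x')$, and put
\[
D(x,x')=\tfrac34+\tfrac18\big(A(x_1,x_1')+\Xi(x,x')\big).
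\]
Consider a separated quadruple. Over the labels, $\Xi(x,x')$ and $\Xi(y,y')$ have the constant mean $(1-1/k)^{k-1}$. Their product has mean $(1-1/k)^{m(\tau,\tau')}$, where $m(\tau,\tau')\le2k$ counts the positions at which the two words use different variables. Apply Lemma~\ref{lem:sim} to the loss and expand the square. The pure squares do not depend on the couplings, and $A$ has mean zero. By \eqref{eq:errors}, we obtain labels for which
\[
32\,\cE_D(\V,\V')=\text{const}-\Sigma(\V,\V')-\EE(1-1/k)^{m(\tau,\tau')}+o(1/k),
\]
uniformly in $\V$ and $\V'$.

By \eqref{eq:coin}, $m(\tau,k)\le m(\tau,\tau')$. The inequality is strict if $0<\tau'\le\tau<k$, because of the first letter at level $\tau'$. In that case the two powers of $1-1/k$ differ by at least $k^{-1}(1-1/k)^{2k}\ge1/(16k)$. When $\V'=\V$, that case has probability at least $\PP(0<\tau<k)^2/2$. Together with \eqref{eq:seed}, this gives
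\[
32\big(\cE_D(\V,\V)-\cE_D(\V,\V_{\rm id})\big)\ge\frac{\PP(\tau=0)}{512k}+\frac{\PP(0<\tau<k)^2}{32k}-o(1/k).
\]
One of the two probabilities is at least $1/8$.
\end{proof}

\begin{lemma}\label{lem:gen}
There are a symmetric $D$ with at most $n_1^{2k}$ values and a symmetric cost $\cL\in[0,1]$, zero on the diagonal, such that $\cE_D(\V,\V)-\cE_D(\V,\V_{\rm id})\ge1/(100\sqrt k)$ whenever $\PP(\tau<k)\ge1/4$.
\end{lemma}

\begin{proof}
Let the labels be uniform on $[n_1]$. Attach to $(x,x')$ the set
\[
\{(0,x_1),(0,x_1')\}\cup\big\{(\ell,\xi_\ell(x_\ell,x'_{\ell+1})),(\ell,\xi_\ell(x'_\ell,x_{\ell+1})):1\le\ell<k\big\}.
\]
At most $n_1^{2k}$ sets are possible. Encode them by distinct numbers in $[1/2,1]$, and let $D(x,x')$ be the code. For the codes of two different sets with $\nu$ common elements, let the cost be
\[
\tfrac12\,1\{\nu\text{ is even}\}+\tfrac12\big(1-\lfloor\nu/2\rfloor/k\big).
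\]
For all other arguments put $\cL(u,v)=1\{u\ne v\}$.

Consider a separated quadruple. With probability at least $1-6k/n_1$, at every level its distinct label variables take distinct values. Both sets then have $2k$ elements, and by \eqref{eq:coin} their intersection has size
\[
\nu=\min\{\tau+1,\tau'\}+\min\{\tau'+1,\tau\}=2\min\{\tau,\tau'\}+1\{\tau\ne\tau'\}.
\]
Lemma~\ref{lem:sim} and \eqref{eq:errors} therefore give labels for which, uniformly in $\V$ and $\V'$,
\[
\cE_D(\V,\V')=\tfrac12\PP(\tau=\tau'<k)+\tfrac12\big(1-\EE\min\{\tau,\tau'\}/k\big)+o(1/k).
\]
So $\cE_D(\V,\V)-\cE_D(\V,\V_{\rm id})=\Delta+o(1/k)$, where
\[
\Delta=\tfrac12\PP(\tau=\tau'<k)+\frac{\EE|\tau-\tau'|}{4k}
\]
and $\tau,\tau'$ are now independent with the same law. For each integer $j$, the Cauchy-Schwarz inequality gives $\PP(\tau-\tau'=j,\ \tau<k,\ \tau'<k)\le\PP(\tau=\tau'<k)$. Splitting according to whether $|\tau-\tau'|\le\sqrt k$, we obtain
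\[
\frac1{16}\le\PP(\tau<k)^2\le3\sqrt k\,\PP(\tau=\tau'<k)+\frac{\EE|\tau-\tau'|}{\sqrt k}\le6\sqrt k\,\Delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $D$ and $\cL$ from Lemma~\ref{lem:l2} in case (a) and from Lemma~\ref{lem:gen} in case (b). Choose $\iota:[n]\to[N]$ with fibers of size $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$. Put $C^X_{ii}=0$, and $C^X_{ii'}=D(\iota(i),\iota(i'))$ for $i\ne i'$. This is a metric, since its non-zero values lie in $[1/2,1]$. In case (b) it takes at most $n_1^{2k}+1=2^{O(k^{4/3})}\le2^{(\log^*d)^2}$ values.

Let $\Gamma=\{(i,j):\iota(i)=\iota(\pi(j))\}$. Each fixed pair lies in $\Gamma$ with probability at most $2/N$, so $\EE|\cS\cap\Gamma|\le2n/\log d$. By Markov's inequality, $|\cS\cap\Gamma|\le n/5$ with probability at least $1-10/\log d$. Assume that this holds, and let $\T$ be a coupling with $\T(\cS)\ge1/2$. Its entries are at most $1/n$, so $\T(\Gamma)\le1/2+1/5$.

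Draw $(i,j)\sim\T$. Each of $\iota(i)$ and $\iota(\pi(j))$ is within $N/(2n)$ of uniform in total variation. By changing this pair with probability at most $N/n$, we obtain a coupling $\V$ of uniform laws with $\PP(\tau<k)\ge3/10-N/n\ge1/4$. In the same way, the coupling $\T_\pi$ that is uniform on the pairs $(\pi(j),j)$ yields $\V_{\rm id}$. The events $i=i'$ and $j=j'$ have total probability at most $2/n$. Hence
\[
G(\T)\ge\cE(\T,\T)-\cE(\T,\T_\pi)\ge\cE_D(\V,\V)-\cE_D(\V,\V_{\rm id})-\frac{4(N+1)}n.
\]
The last term is $o(1/k)$ by \eqref{eq:errors}. Lemmas~\ref{lem:l2} and~\ref{lem:gen}, with $k\le3\log^*d$, complete the proof. \qed

\medskip
The same reduction shows that boundedness of $\cL$ alone is not enough. Let $D(x,x')$ encode the set $\{x,x'\}$, and let the cost of two sets with $\nu$ common elements be $1-\nu/2$. Then $\cE_D(\V,\V)-\cE_D(\V,\V_{\rm id})=\frac12\PP(x\ne y)+O(1/N)$. The argument above gives $G(\T)\ge1/10$ for large $d$.

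\begin{thebibliography}{99}\small

\bibitem[Alon et~al.(2000)]{alon}
Alon, N., Fischer, E., Krivelevich, M., and Szegedy, M. (2000). Efficient testing of large graphs. \emph{Combinatorica}, 20.

\bibitem[Altschuler et~al.(2017)]{altschuler}
Altschuler, J., Weed, J., and Rigollet, P. (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{NeurIPS}.

\bibitem[Chizat et~al.(2018)]{chizat}
Chizat, L., Peyr\'e, G., Schmitzer, B., and Vialard, F.-X. (2018). Scaling algorithms for unbalanced optimal transport problems. \emph{Mathematics of Computation}, 87.

\bibitem[Conlon and Fox(2012)]{conlon}
Conlon, D. and Fox, J. (2012). Bounds for graph regularity and removal lemmas. \emph{Geometric and Functional Analysis}, 22.

\bibitem[Forrow et~al.(2019)]{forrow}
Forrow, A., H\"utter, J.-C., Nitzan, M., Rigollet, P., Schiebinger, G., and Weed, J. (2019). Statistical optimal transport via factored couplings. \emph{AISTATS}.

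\bibitem[Gowers(1997)]{gowers}
Gowers, W.~T. (1997). Lower bounds of tower type for Szemer\'edi's uniformity lemma. \emph{Geometric and Functional Analysis}, 7.

\bibitem[Houry et~al.(2026)]{houry}
Houry, G., Feydy, J., and Vialard, F.-X. (2026). Gromov-Wasserstein at scale, beyond squared norms. arXiv:2602.06658.

\bibitem[Hu et~al.(2023)]{hu}
Hu, Y., Li, M., Liu, X., and Meng, C. (2023). Sampling-based methods for multi-block optimization problems over transport polytopes. arXiv:2306.16763.

\bibitem[Kerdoncuff et~al.(2021)]{sagrow}
Kerdoncuff, T., Emonet, R., and Sebban, M. (2021). Sampled Gromov Wasserstein. \emph{Machine Learning}, 110.

\bibitem[Lacoste-Julien(2016)]{lacoste}
Lacoste-Julien, S. (2016). Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345.

\bibitem[Li et~al.(2022)]{spargw}
Li, M., Yu, J., Xu, H., and Meng, C. (2022). Efficient approximation of Gromov-Wasserstein distance using importance sparsification. arXiv:2205.13573.

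\bibitem[Li et~al.(2023)]{sparsink}
Li, M., Yu, J., Li, T., and Meng, C. (2023). Importance sparsification for Sinkhorn algorithm. arXiv:2306.06581.

\bibitem[Liang and Yang(2026)]{liang}
Liang, L. and Yang, L. (2026). A provably convergent and practical algorithm for Gromov--Wasserstein optimal transport. arXiv:2605.04175.

\bibitem[Lov\'asz and Szegedy(2007)]{lovasz}
Lov\'asz, L. and Szegedy, B. (2007). Szemer\'edi's lemma for the analyst. \emph{Geometric and Functional Analysis}, 17.

\bibitem[Marks et~al.(2026)]{marks}
Marks, J., Rioux, G., and Passeggeri, R. (2026). Averaged mirror descent and dual gradient methods: Convergent algorithms for entropic Gromov--Wasserstein problems. arXiv:2609.31848.

\bibitem[McDiarmid(1989)]{mcdiarmid}
McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}. Cambridge University Press.

\bibitem[M\'emoli(2011)]{memoli}
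M\'emoli, F. (2011). Gromov--Wasserstein distances and the metric approach to object matching. \emph{Foundations of Computational Mathematics}, 11.

\bibitem[Peyr\'e et~al.(2016)]{peyre}
Peyr\'e, G., Cuturi, M., and Solomon, J. (2016). Gromov-Wasserstein averaging of kernel and distance matrices. \emph{ICML}.

\bibitem[Rioux et~al.(2023)]{rioux}
Rioux, G., Goldfeld, Z., and Kato, K. (2023). Entropic Gromov-Wasserstein distances: Stability and algorithms. arXiv:2306.00182.

\bibitem[Scetbon et~al.(2022)]{scetbon}
Scetbon, M., Peyr\'e, G., and Cuturi, M. (2022). Linear-time Gromov Wasserstein distances using low rank couplings and costs. \emph{ICML}.

\bibitem[Schmitzer(2019)]{schmitzer}
Schmitzer, B. (2019). Stabilized sparse scaling algorithms for entropy regularized transport problems. \emph{SIAM Journal on Scientific Computing}, 41.

\end{thebibliography}
\end{document}
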